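# LOWER BOUNDS AND A COMPACTNESS THRESHOLD FOR RANDOMIZED SOLUTION OF SPLIT EQUALITY PROBLEMS WITH AN ARBITRARY COUPLING NORM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how small the residual $\|Ax-By\|$ of a consistent split equality problem can be made with $n$ exact evaluations of the coupling $(x,y)\mapsto Ax-By$ and its adjoint. The unknowns range over known closed convex subsets of Euclidean unit balls, the norm of the coupling space is arbitrary, and the dimensions are finite but unrestricted. The adjoint has norm at most one and entropy numbers at most $k^{-s}$. For $0\le s<1/2$, we prove a lower bound of order $n^{-1/2}(\log n)^{-s}$ for all randomized methods, and a deterministic shrinking projection method attains it. For $s>1/2$, the optimal deterministic order is $n^{-s}$, whereas a randomized method achieves $O(n^{-s-1/2})$. Thus the randomized exponent jumps at $s=1/2$. As an application, $n^{-1/2}$ is the optimal order, even with randomization, for norm-bounded couplings from two infinite-dimensional 2-uniformly convex and uniformly smooth spaces into $c_0$. The randomized order for $s\ge1/2$ is not determined exactly.

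**Keywords.** Split equality problem, shrinking projection method, randomized lower bounds, matrix-vector complexity, entropy numbers.

## 1. Introduction

Let $E_1,E_2,E_3$ be real Banach spaces, let $C\subset E_1$ and $Q\subset E_2$ be nonempty closed convex sets, and let $A:E_1\to E_3$ and $B:E_2\to E_3$ be bounded and linear. The *Split Equality Problem* (SEP) asks for
$$x\in C,\quad y\in Q\quad\text{with}\quad Ax=By.\tag{1.1}$$
We call $L(x,y)=Ax-By$ the *coupling* and $\|L(x,y)\|$ the *residual*. Moudafi [15] formulated (1.1) in Hilbert spaces, extending the split feasibility problem of Censor and Elfving [3]. Banach space versions were treated by Chidume *et al.* [4] and Ma *et al.* [12].

Mewomo, Alakoya, Taiwo and Gibali [14] proposed a shrinking projection scheme for the case where $C$ and $Q$ are described by equilibrium problems and infinite families of mappings. They take $E_1$ and $E_2$ to be 2-uniformly convex and uniformly smooth. However, they assume nothing about $E_3$, and they impose no compactness condition. Each iteration evaluates $L$ and $L^*$ once, and no rate is given.

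For linear equations in Hilbert spaces, Nemirovsky [16] showed that the optimal deterministic residual after $n$ such evaluations has order $1/n$. Randomized lower bounds for Euclidean problems appear in [1, 20]; see also [5]. For Euclidean unknowns and $E_3=\ell_\infty^m$, Nesterov's smoothing [17] gives $O(\sqrt{\log m}/n)$, which is not uniform in $m$.

The closest lower bounds known to us are those of Kornowski and Shamir [10] for linear separability with margin $\mu$. They prove that deterministic methods need $\Omega(\mu^{-2})$ queries if the transpose is available only through single rows. With products on both sides they obtain $\mu^{-2/3}$ up to logarithmic factors, matching algorithms of Karmarkar, O'Carroll and Sidford up to such factors. They leave randomized methods open [10, Remark 2.1].

This leads to two questions about the setting of [14].

**Questions.**

1. If $E_3$ is unrestricted, how fast can a method, possibly randomized, reduce the residual?
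2. What is gained by assuming that the coupling is compact, and does the gain depend on randomization?

We measure compactness by the bound $k^{-s}$ on the entropy numbers of $L^*$, so that $s=0$ means only $\|L\|\le1$. For Euclidean $E_1,E_2$, an arbitrary norm on $E_3$ and unrestricted finite dimensions, we prove the following worst-case orders.

| Range | Deterministic | Randomized |
|---|---|---|
| $0\le s<1/2$ | $\asymp n^{-1/2}(\log n)^{-s}$ | $\asymp n^{-1/2}(\log n)^{-s}$ |
| $s>1/2$ | $\asymp n^{-s}$ | $\lesssim n^{-s-1/2}$ |

The main result is the randomized lower bound. It requires different instances from the deterministic one, because our deterministic hard instances are solved almost quadratically faster by a randomized method (Theorem 4.2). We hide a telescoping chain along one branch of a very wide tree and mask it with two Gaussian matrices. The mask has negligible entropy cost for every $s<1/2$.

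Several ingredients are borrowed:

- Telescoping chains and resisting oracles are standard; see [10, 16].
- The recursion with truncated likelihood ratios follows Simchowitz, El Alaoui and Recht [20]. We combine it with the classical second moment method for mixtures [9].
- The randomized upper bound rests on the phenomenon behind the low $M^*$-estimate [18]. The exponent $1/2$ also governs the usefulness of Gaussian information for recovery in ellipsoids [8], where the comparison is with optimal information about a known set.
- Shrinking projections are due to Takahashi *et al.* [21]. Slowly moving selections from nested sets have been used in optimization, for example in [13].

We count only evaluations of $L$ and $L^*$. The hard instances have very large dimension, and we make no claim of arithmetic efficiency for the randomized algorithm.

## 2. Preliminaries

We write $|\cdot|$ for Euclidean norms, including the Frobenius norm of matrices, and $\mathbb B$ for the Euclidean unit ball. The absolutely convex hull is denoted by $\operatorname{aco}$. Constants in $\lesssim_s$ and $\asymp_s$ depend only on $s$.

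**Definition 2.1.** A *frame* consists of spaces $E_1,E_2,E_3$ and nonempty closed convex subsets $C,Q$ of the unit balls of $E_1,E_2$. Put $E=E_1\oplus_2E_2$ and $Z=C\times Q$. A coupling $L:E\to E_3$ is *consistent* if $0\in L(Z)$. The frame is *Euclidean* if all three spaces are finite-dimensional and $E_1,E_2$ are Hilbert spaces. The norm of $E_3$ remains arbitrary.

**Definition 2.2.** A *deterministic $n$-query method* knows the frame. It makes $n$ successive queries, each of which returns $Lz$ for a chosen $z\in E$ or $L^*e$ for a chosen $e\in E_3^*$. It then outputs $\hat z=(\hat x,\hat y)\in Z$. Its choices are arbitrary functions, defined on all sequences of earlier answers. In a *randomized* method they are jointly measurable functions of those answers and a random seed.

An evaluation of $A$, $B$, $A^*$ or $B^*$ costs one query.

For a compact set $K$ in a Euclidean space, let $\mathcal N(K,t)$ be the least number of closed balls of radius $t$ that cover $K$. Define
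$$\operatorname{ent}_k(K)=\min\{t\ge0:\mathcal N(K,t)\le2^k\},\qquad [K]_s=\max\Big\{\sup_{a\in K}|a|,\ \sup_{k\ge1}k^s\operatorname{ent}_k(K)\Big\}.$$
In a Euclidean frame, put
$$K_L=\{L^*e:\|e\|\le1\},\qquad [L]_s=[K_L]_s.$$
Then $[L]_s\ge[L]_0=\|L\|$.

**Definition 2.3.** For $s\ge0$, let
$$\varepsilon_n^{\rm ran}(s)=\sup_{\text{Euclidean frames}}\ \inf_{\text{randomized methods}}\ \sup_{L\text{ consistent},\ [L]_s\le1}\mathbb E\|L\hat z\|,$$
where the methods make $n$ queries. Define $\varepsilon_n^{\rm det}(s)$ in the same way with deterministic methods.

For $N\ge2$, put $\psi_s(N)=(\log N)^s$ if $s\le1/2$, and $\psi_s(N)=N^{s-1/2}$ if $s>1/2$.

**Lemma 2.4.** *Let $s\ge0$.*

(a) *$[K+K']_s\le3^s([K]_s+[K']_s)$.*

(b) *In dimension $d$, $[\mathbb B]_s\lesssim_sd^s$.*

(c) *If $K$ is the absolutely convex hull of $N\ge2$ vectors in $\mathbb B$, then $[K]_s\lesssim_s\psi_s(N)$.*

*Proof.* For (a), add two coverings by $2^{\lfloor k/2\rfloor}$ balls and use $\lfloor k/2\rfloor\ge k/3$ for $k\ge2$. The case $k=1$ is immediate. Part (b) follows from the volume estimate $\operatorname{ent}_k(\mathbb B)\le3\cdot2^{-k/d}$.

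For (c), the Maurey–Carl inequality [2] states that
$$\operatorname{ent}_k(K)\lesssim\min\Big\{1,\sqrt{k^{-1}\log(1+N/k)}\Big\},\qquad1\le k\le N.$$
This is $\lesssim_s\psi_s(N)k^{-s}$ in both ranges of $s$. For $k>N$, refine the covering for $k=N$ inside the span of $K$. This gives
$$\operatorname{ent}_k(K)\lesssim N^{-1/2}2^{-k/N}\lesssim_sN^{s-1/2}k^{-s}.\qquad\square$$

For symmetric $K$, its Gaussian width is $\gamma(K)=\mathbb E\sup_{a\in K}\langle g,a\rangle$, where $g$ is a standard Gaussian vector.

**Lemma 2.5** (see [22]). *There is an absolute constant $b$ such that the following hold for every compact symmetric $K$.*

(a) *(Sudakov) $\operatorname{ent}_k(K)\le b\gamma(K)/\sqrt k$.*

(b) *(Dudley) $\gamma(K)\le b\int_0^\infty\sqrt{\log\mathcal N(K,t)}\,dt$.*

(c) *(Matrix deviation) If $g_1,\dots,g_k$ are independent standard Gaussian vectors and $\Phi a=k^{-1/2}(\langle g_i,a\rangle)_{i\le k}$, then*
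$$\mathbb E\sup_{a\in K}\big||\Phi a|-|a|\big|\le b\gamma(K)/\sqrt k.$$

We use two further standard facts. A 1-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ with probability at most $e^{-t^2/2}$. A $d\times d$ matrix with independent $N(0,1/d)$ entries has operator norm at most $3$ with probability tending to one.

**Lemma 2.6** (Grünbaum [7]). *A closed convex subset of a convex body that misses the centroid of the body has at most $1-1/e$ times its volume.*

**Lemma 2.7.** *Let $X=S+g$ in a Euclidean space, with $S$ fixed and $g$ standard Gaussian. Let $0=\Pi_0\le\Pi_1\le\dots\le\Pi_t=\Pi$ be orthogonal projections, where $\Pi_r$ is a Borel function of $\Pi_1X,\dots,\Pi_{r-1}X$. Let $P_S$ be the law of the transcript $(\Pi_rX)_{r\le t}$. Then*
$$\frac{dP_S}{dP_0}=\mathcal L_S:=\exp\Big(\langle S,\Pi X\rangle-\tfrac12|\Pi S|^2\Big).$$
*If $\langle\Pi S,S'\rangle\le\alpha$ on a measurable set $\mathcal E$ of transcripts, then*
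$$\int_{\mathcal E}\mathcal L_S\mathcal L_{S'}\,dP_0\le e^\alpha.\tag{2.1}$$

*Proof.* We claim that, given the first $r-1$ observations, $(I-\Pi_{r-1})X$ is Gaussian with mean $(I-\Pi_{r-1})S$ and covariance $I-\Pi_{r-1}$. If this holds for $r$, then under the conditioning $\Delta_r=\Pi_r-\Pi_{r-1}$ is fixed, and $\Delta_rX$ is independent of $(I-\Pi_r)X$. So the claim follows by induction.

The conditional density ratio of the $r$th increment is therefore $\exp(\langle S,\Delta_rX\rangle-\frac12|\Delta_rS|^2)$. Multiplying these ratios gives $\mathcal L_S$. Finally, $\mathcal L_S\mathcal L_{S'}=\mathcal L_{S+S'}\exp\langle\Pi S,S'\rangle$, which gives (2.1). $\square$

## 3. Main Results

We prove the two lower bounds first and then give the algorithms.

**Theorem 3.1.** *For each $0\le s<1/2$ there is $c(s)>0$ with the following property. For every $n\ge2$ there is a Euclidean frame, with $E_3$ isometric to some $\ell_\infty^m$, in which every randomized $n$-query method satisfies*
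$$\mathbb P\big(\|L\hat z\|\ge c(s)\,n^{-1/2}(\log n)^{-s}\big)\ge\tfrac12$$
*for some consistent coupling with $[L]_s\le1$.*

*Proof.* Put
$$N=2n+1,\qquad\kappa=\frac1{100N^2},\qquad M=2^d,\qquad\tau=\frac{\log d}{d}.$$
We let $d\to\infty$ with $n$ and $s$ fixed. Every $o(\cdot)$ below is uniform over all methods, so one sufficiently large $d$ will serve for all of them. The proof has five steps.

**Step 1: The frame and a random coupling.**

Let $\mathcal T$ be the tree of sequences of length at most $N$ in $\{1,\dots,M\}$, including the empty root. Write $\pi\preceq\sigma$ if $\pi$ is an initial segment of $\sigma$. Let $E_3=\mathbb R^{\mathcal T}$, with
$$\|h\|=\max_{\sigma\in\mathcal T}\Big|\sum_{\pi\preceq\sigma}h_\pi\Big|.$$
Taking path sums is a linear bijection, so $E_3$ is isometric to $\ell_\infty^{|\mathcal T|}$. Let $E_1=\mathbb R^d$, $E_2=\mathbb R\oplus\mathbb R^d$, $C=\mathbb B$ and
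$$Q=\Big\{y=(y_0,y'):\ |y|\le1,\ y_0\ge\frac1{5\sqrt{N+1}}\Big\}.$$

Fix a unit vector $u_0\in\mathbb R^d$. Draw the following objects independently:

- uniform unit vectors $u_j,v_j\in\mathbb R^d$ and uniform indices $i_j\in\{1,\dots,M\}$, for $1\le j\le N$;
- a $d\times d$ matrix $G$ with independent $N(0,1/d)$ entries;
- a matrix $\Xi$ with independent $N(0,\tau^2)$ entries, having $d$ columns and one row for each nonroot node.

Write $\omega_j=(u_j,v_j,i_j)$ and $\beta_j=(i_1,\dots,i_j)\in\mathcal T$. With $\mathbf 1_\sigma$ denoting a coordinate vector, define
$$W=\kappa G+\sum_{j=1}^Nv_j(u_j-u_{j-1})^\top,\qquad F=\Xi+\sum_{j=1}^N\mathbf 1_{\beta_j}v_j^\top,$$
$$L(x,y)=\big(\langle u_0,x\rangle-y_0,\ F(Wx-\kappa y')\big).\tag{3.1}$$
The first entry in (3.1) is the root coordinate.

**Step 2: Consistency and entropy.**

Let $\mathcal A$ be the event on which all of the following hold:

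- $|\langle u_j,u_l\rangle|\le d^{-1/4}$ and $|\langle v_j,v_l\rangle|\le d^{-1/4}$ for $j\ne l$;
- $G$ has operator norm at most $3$;
- every row of $\Xi$ has length at most $3\tau\sqrt{Nd}$.

The last condition fails with probability at most $2M^Ne^{-2Nd}$, by Gaussian concentration. The first is handled by Chebyshev's inequality. Thus $\mathbb P(\mathcal A)\to1$. We work on $\mathcal A$ for the rest of this step.

Put
$$x^*=\frac1{4\sqrt{N+1}}\sum_{j=0}^Nu_j,\qquad y^*=\big(\langle u_0,x^*\rangle,\ \kappa^{-1}Wx^*\big).$$
Then $|x^*|=\frac14+o(1)$, and $\langle u_j,x^*\rangle=\frac1{4\sqrt{N+1}}+o(1)$ for every $j$. Hence $|\kappa^{-1}Wx^*|\le\frac34+o(1)$. For large $d$ we get $(x^*,y^*)\in Z$, and clearly $L(x^*,y^*)=0$.

Let $a_\sigma\in E$ represent the functional $z\mapsto\sum_{\pi\preceq\sigma}(Lz)_\pi$, so that $K_L=\operatorname{aco}\{a_\sigma\}$. Let $j$ be the length of the common initial segment of $\sigma$ and $\beta_N$. The differences $u_l-u_{l-1}$ telescope, and we obtain
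$$a_\sigma=(u_j,-1,0)+p_j+\nu_\sigma.\tag{3.2}$$
Here $\nu_\sigma$ is the contribution of $\Xi$, and
$$\langle p_j,(x,y)\rangle=\sum_{l\le j}\sum_{i\ne l}\langle v_l,v_i\rangle\langle u_i-u_{i-1},x\rangle+\kappa\sum_{l\le j}\langle v_l,Gx-y'\rangle.$$
The operator $(x,y)\mapsto Wx-\kappa y'$ has norm at most $3N$. Therefore, for large $d$,
$$|p_j|\le2N^2d^{-1/4}+\sqrt{10}\,N\kappa\le\frac1{25N},\qquad|\nu_\sigma|\le\rho_d:=\frac{9N^{5/2}\log d}{\sqrt d}.\tag{3.3}$$
So $K_L$ lies in the sum of $\rho_d\mathbb B$ and the absolutely convex hull of $N+1$ vectors of length at most $2$. Lemma 2.4 gives
$$[L]_s\lesssim_s(\log N)^s+\rho_d(2d+1)^s.$$
Since $s<1/2$, the last term tends to zero. Hence there is a nonrandom $\theta\asymp_s(\log n)^{-s}$ such that $[\theta L]_s\le1$ on $\mathcal A$ for large $d$.

**Step 3: Elementary queries.**

Fix the seed of a method and run it on $\theta L$, without conditioning on $\mathcal A$. By (3.1), each query can be answered from two *elementary queries*, that is, products of a vector with one of $W,W^\top,F,F^\top$. Append the product $W\hat x$. This gives $N$ elementary queries.

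Replace each argument by its normalized component orthogonal to the earlier arguments of the same map, or by zero if that component vanishes. Call the resulting vectors $q_1,\dots,q_N$. The original answers can be recovered by linearity.

Define recursively
$$\Lambda_t=\sum_{r<t}\lambda_r^2,\qquad\alpha_t=1+4N^2\kappa^{-2}\Lambda_t,\qquad\lambda_t=8N^{3/2}e^{\alpha_t/2}\qquad(1\le t\le N).$$
These numbers do not depend on $d$. Consider the following events.

- $\mathcal V_t$: if query $t$ is to $W$, $W^\top$ or $F$, then $|\langle q_t,u_j\rangle|$ and $|\langle q_t,v_j\rangle|$ are at most $\lambda_t/\sqrt d$ for all $j\ge t$.
- $\mathcal I_t$: if query $t$ is to $F^\top$, then $|q_t(\beta_j)|\le M^{-1/4}$ for all $j\ge t$.

Put $\mathcal G_t=\bigcap_{r\le t}(\mathcal V_r\cap\mathcal I_r)$, with $\mathcal G_0$ the sure event.

**Step 4: $\mathbb P(\mathcal G_N)\ge\frac34-o(1)$.**

Fix $t$ and condition on $\omega_1,\dots,\omega_{t-1}$. Write $\omega=(\omega_t,\dots,\omega_N)$ for the remaining parameters. Subtract the terms with $j<t$ from $W$ and $F$, and normalize the variances. The resulting pair of matrices is a standard Gaussian vector plus $S_\omega=(S^W,S^F)$, where
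$$S^W=\frac{\sqrt d}{\kappa}\sum_{j\ge t}v_j(u_j-u_{j-1})^\top,\qquad S^F=\frac1\tau\sum_{j\ge t}\mathbf 1_{\beta_j}v_j^\top.$$

For either matrix, let $U$ and $V$ be the orthogonal projections onto the spans of its left and right arguments among the first $t-1$ queries. The observed part of that matrix $X$ is its orthogonal projection
$$\Pi X=XV+UX(I-V).$$
Hence Lemma 2.7 applies to the first $t-1$ queries. The null law $P_0$ does not depend on $\omega$, and the transcript determines $q_1,\dots,q_t$. For fixed $\omega$, we regard $\mathcal G_{t-1}$, $\mathcal V_t$ and $\mathcal I_t$ as sets of transcripts.

If $r<t\le j$, the event $\mathcal V_r$ controls $u_{j-1}$ as well as $u_j$ and $v_j$. Thus, on $\mathcal G_{t-1}(\omega)$ and for large $d$,
$$|\Pi S^W|^2\le|S^WV|^2+|US^W|^2\le\sum_{r<t}(2N\lambda_r/\kappa)^2=\alpha_t-1,$$
$$|US^F|^2\le N^3\tau^{-2}M^{-1/2}\le1,\qquad|S^FV|^2\le\eta_t:=\frac{N\Lambda_t}{\tau^2d}=\frac{N\Lambda_td}{\log^2d}.$$
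Note that $\eta_t=o(d)$.

Let $\omega'$ have the same vectors as $\omega$, with indices $i_t',\dots,i_N'$, and let $S'^F$ be the corresponding matrix. Then
$$\langle\Pi S^F,S'^F\rangle=\langle S^FV,S'^FV\rangle+\langle US^F(I-V),US'^F(I-V)\rangle.$$
If $i_t\ne i_t'$, the nonzero rows of $S^F$ and $S'^F$ lie in disjoint subtrees, so the first term vanishes. Therefore, on $\mathcal G_{t-1}(\omega)\cap\mathcal G_{t-1}(\omega')$,
$$\langle\Pi S_\omega,S_{\omega'}\rangle\le\alpha_t+\eta_t\,1_{\{i_t=i_t'\}}.\tag{3.4}$$

Put $H_\omega=\mathcal L_{S_\omega}1_{\mathcal G_{t-1}(\omega)}$, and let $\bar H$ be its average over $i_t,\dots,i_N$. By (2.1) and (3.4), for large $d$,
$$\int H_\omega^2\,dP_0\le e^{\alpha_t+\eta_t},\qquad\int\bar H^2\,dP_0\le e^{\alpha_t}\Big(1+\frac{e^{\eta_t}}M\Big)\le2e^{\alpha_t}.\tag{3.5}$$

Let $\mathbb P^0$ be the product of the law of $\omega$ with $P_0$, and let $\mathbb E^0$ be its expectation. Under $\mathbb P^0$, the vector $q_t$ is independent of $\omega$. Chebyshev's inequality gives
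$$\mathbb P^0(\mathcal V_t^c)\le2N/\lambda_t^2.$$
At most $M^{1/2}$ coordinates of $q_t$ exceed $M^{-1/4}$ in absolute value, and each $\beta_j$ with $j\ge t$ is uniform on at least $M$ nodes. Hence
$$\mathbb P^0(\mathcal I_t^c)\le NM^{-1/2}.$$

As a set of transcripts, $\mathcal V_t$ does not depend on $i_t,\dots,i_N$. We may therefore average over these indices before applying the Cauchy–Schwarz inequality. By (3.5),
$$\mathbb P(\mathcal G_{t-1}\setminus\mathcal V_t)=\mathbb E^0\big[\bar H\,1_{\mathcal V_t^c}\big]\le\Big(\frac{4Ne^{\alpha_t}}{\lambda_t^2}\Big)^{1/2}=\frac1{4N}.$$
Similarly,
$$\mathbb P(\mathcal G_{t-1}\setminus\mathcal I_t)=\mathbb E^0\big[H_\omega1_{\mathcal I_t^c}\big]\le\big(Ne^{\alpha_t+\eta_t}2^{-d/2}\big)^{1/2}=o(1).$$
Both bounds are uniform in $\omega_1,\dots,\omega_{t-1}$. Removing the conditioning and summing over $t$ proves the claim.

**Step 5: The residual is large.**

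The output $\hat x$ has length at most one and lies in the span of those $q_t$ that are arguments of $W$. So on $\mathcal G_N$,
$$|\langle u_N,\hat x\rangle|\le\Big(d^{-1}\sum_{t\le N}\lambda_t^2\Big)^{1/2}=o(1).\tag{3.6}$$
Apply (3.2) and (3.3) with $\sigma=\beta_N$. On $\mathcal A\cap\mathcal G_N$, for large $d$,
$$\|L\hat z\|\ge\frac1{5\sqrt{N+1}}-\frac{\sqrt2}{25N}-o(1)\ge\frac1{8\sqrt{N+1}}.$$
For every seed, $\mathcal A\cap\mathcal G_N$ has probability greater than $1/2$. By Fubini's theorem, some realization of the coupling in $\mathcal A$ satisfies the last inequality with probability at least $1/2$ over the seed. The corresponding $\theta L$ proves the theorem. $\square$

Against deterministic methods no mask is needed, and every $s$ is covered.

**Theorem 3.2.** *For $n\ge2$, put $N=n+1$. There is a Euclidean frame with $E_3=\ell_\infty^m$, $m=4^N$, in which every deterministic $n$-query method has $\|L\hat z\|\ge(N+1)^{-1/2}$ for some consistent $L$ such that $K_L$ lies in the absolutely convex hull of $N+1$ vectors of length $3\sqrt2$. Consequently,*
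$$\varepsilon_n^{\rm det}(s)\gtrsim_s\frac1{\sqrt n\,\psi_s(n)}\qquad(s\ge0).$$

*Proof.* Let $E_1=\mathbb R^{2N+1}$, $C=\mathbb B$, $E_2=\mathbb R$ and $Q=\{(N+1)^{-1/2}\}$. Treat the output as query number $N$. Start with a unit vector $u_0$, the set $I_0=\{1,\dots,m\}$ and $h_0=(1,\dots,1)$.

When query $j$ arrives, choose a unit vector $u_j$ orthogonal to $u_0,\dots,u_{j-1}$ and to the $E_1$-components of all arguments of $L$ so far, including the current one.

Next consider the symmetric polytope of vectors in $[-1,1]^m$ that are supported in $I_{j-1}$ and annihilated by all arguments of $L^*$ so far. An extreme point $h_j$ has at most $j$ coordinates in $I_{j-1}$ that differ from $\pm1$. After a change of sign, the set $I_j=\{i:h_j(i)=1\}$ has at least $(|I_{j-1}|-N)/2$ elements. By induction, $|I_N|\ge2^N-N>0$.

Answer query $j$ using
$$L_j(x,y)=(\langle u_0,x\rangle-y)h_0+\sum_{l=1}^j\langle u_l-u_{l-1},x\rangle h_l.$$
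Terms with $l>j$ do not affect this answer, so all answers agree with $L=L_N$. The point $x^*=(N+1)^{-1/2}\sum_{j=0}^Nu_j$ shows that $L$ is consistent.

Put $a_j=(u_j,-1)$. The row of $L$ with index $i\in I_{j-1}\setminus I_j$ is $(1-h_j(i))a_{j-1}+h_j(i)a_j$, and rows indexed by $I_N$ equal $a_N$. Thus $K_L\subset3\operatorname{aco}\{a_0,\dots,a_N\}$. Since $u_N\perp\hat x$, the rows in $I_N$ give the residual bound. Rescaling $L$ by means of Lemma 2.4(c) gives the last assertion. $\square$

The following method uses norming functionals of the residuals, as in [14], and makes its cuts in the product space.

**Algorithm 3.3.** Put $Z_1=Z$. For $j=1,\dots,k$, let $z_j$ be the point of least norm in $Z_j$. Choose $e_j$ with $\|e_j\|\le1$ and $\langle e_j,Lz_j\rangle=\|Lz_j\|$, and set
$$a_j=L^*e_j,\qquad Z_{j+1}=\{z\in Z_j:\langle a_j,z\rangle=0\}.\tag{3.7}$$
Output an iterate of least residual.

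**Theorem 3.4.** *In a Euclidean frame, let $L$ be consistent with $[L]_s\le1$, where $s\ge0$. For $k\ge4$, Algorithm 3.3 uses $2k$ queries and gives*
$$\|L\hat z\|\lesssim_s\frac1{\sqrt k\,\psi_s(k)}.$$

*Proof.* Every $Z_j$ contains the solutions. The projection inequality gives $|z_{j+1}-z_j|^2\le|z_{j+1}|^2-|z_j|^2$, and hence
$$\sum_j|z_{j+1}-z_j|^2\le2.\tag{3.8}$$
Suppose that $\varepsilon=\|L\hat z\|>0$, and let $t_j$ be the distance from $a_j$ to $\operatorname{span}\{a_i:i<j\}$. Since $z_j-z_{j+1}$ is orthogonal to that span,
$$\varepsilon\le\langle a_j,z_j-z_{j+1}\rangle\le t_j|z_j-z_{j+1}|.$$
It follows that $\varepsilon^2\sum_{j\le k}t_j^{-2}\le2$.

Put $l=\lfloor\log_2k\rfloor-1$, and cover $K_L$ by $2^l\le k/2$ balls of radius $l^{-s}$. At least $k/2$ of the $a_j$ share a ball with an earlier one, and these have $t_j\le2l^{-s}$. Therefore $\varepsilon\le4l^{-s}/\sqrt k$, which settles $s\le1/2$.

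For $s>1/2$ we use a volume argument of Li and Siegel [11]. In the $k$-dimensional span of the $a_j$, the set $\operatorname{aco}\{a_j\}$ has volume $2^k\prod_jt_j/k!$. It is covered by $2^k$ balls of radius $k^{-s}$, and the unit ball has volume at most $(2\pi e/k)^{k/2}$. Hence
$$\Big(\prod_jt_j\Big)^{1/k}\le\sqrt{2\pi e}\,k^{1/2-s}.$$
The arithmetic–geometric mean inequality now gives $\varepsilon\le6k^{-s}$. $\square$

The randomized method shrinks a set of functionals as well. Gaussian queries tell it which functionals have nearby images under $L^*$.

**Algorithm 3.5.** Let $k\ge1$ and $\delta>0$ be given, and put $\varepsilon=\delta/\sqrt k$ and $\rho=\delta/5$. Query $Lg_1,\dots,Lg_k$ at independent standard Gaussian vectors of $E$, and define
$$\Psi e=k^{-1/2}\big(\langle e,Lg_i\rangle\big)_{i\le k}\in\mathbb R^k.$$
Let $\Gamma_0$ be the unit ball of $E_3^*$. Put $Y_0=\Psi\Gamma_0+\rho\mathbb B$, $w_0=0$ and $Z_1=Z$. For $j=1,\dots,9k+2$:

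1. Let $z_j$ be the point of least norm in $Z_j$. Query $Lz_j$ and put
$$\Gamma_j=\{e\in\Gamma_{j-1}:\langle e,Lz_j\rangle\ge\varepsilon\}.$$
2. If $\Gamma_j=\emptyset$, output a convex combination of $z_1,\dots,z_j$ of least residual and stop.
3. Put $Y_j=\Psi\Gamma_j+\rho\mathbb B$. If $w_{j-1}\in Y_j$, put $w_j=w_{j-1}$. Otherwise *reset* $w_j$ to the centroid of $Y_j$.
4. Choose $e_j\in\Gamma_j$ with $|\Psi e_j-w_j|\le\rho$, and perform (3.7).

If the loop ends without stopping, output $z_1$.

In Euclidean frames, the choices in both algorithms can be made Borel by taking least indices, or points of least norm for an auxiliary inner product.

**Theorem 3.6.** *In a Euclidean frame, let $L$ be consistent, and suppose that*
$$\operatorname{ent}_k(K_L)\le\frac\delta2,\qquad\gamma(2K_L\cap\delta\mathbb B)\le\frac{\delta\sqrt k}{4b},\tag{3.9}$$
*where $b$ is the constant of Lemma 2.5. Then Algorithm 3.5 uses at most $23k$ queries, and $\|L\hat z\|<\delta/\sqrt k$ with probability at least $1-e^{-k/32}$.*

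*Proof.* The number of queries is at most $k+2(9k+2)\le23k$.

**Step 1: The Gaussian queries control distances.**

We have $\Psi=\Phi L^*$, with $\Phi$ as in Lemma 2.5(c). Put
$$\Delta=\sup\big\{\big||\Phi a|-|a|\big|:a\in2K_L\cap\delta\mathbb B\big\}.$$
By (3.9), $\mathbb E\Delta\le\delta/4$. As a function of $(g_1,\dots,g_k)$, $\Delta$ is $\delta/\sqrt k$-Lipschitz. So $\Delta\le\delta/2$ with probability at least $1-e^{-k/32}$, and we assume this from now on.

If $a\in2K_L$ and $|a|\ge\delta$, then $\delta a/|a|\in2K_L$, so $|\Phi a|\ge\delta/2$. Thus
$$a\in2K_L,\quad|\Phi a|<\delta/2\quad\Longrightarrow\quad|a|<\delta.\tag{3.10}$$

**Step 2: There are at most $7k$ resets.**

By (3.9), $K_L$ is a union of $2^k$ sets of diameter at most $\delta$. Their images under $\Phi$ have diameter at most $3\delta/2$. Hence $\operatorname{vol}Y_0\le17^k\operatorname{vol}(\rho\mathbb B)$.

The bodies $Y_j$ decrease, and each contains a ball of radius $\rho$. By Lemma 2.6, the volume at a reset is at most $1-1/e$ times the volume at the preceding reset, or at time $0$. So the number of resets is at most $k\log17/\log(e/(e-1))<7k$.

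**Step 3: The method stops with a small residual.**

Suppose that pass $j\ge2$ is completed without a reset. Then $|\Phi(a_j-a_{j-1})|\le2\rho<\delta/2$, so $|a_j-a_{j-1}|<\delta$ by (3.10). The cuts (3.7) give
$$\varepsilon\le\langle a_j,z_j\rangle=\langle a_j-a_{j-1},z_j-z_{j+1}\rangle\le\delta|z_j-z_{j+1}|.$$
Thus $|z_j-z_{j+1}|^2\ge1/k$. Inequality (3.8) holds here too, so there are at most $2k$ such passes. At most $9k+1$ passes are therefore completed, and the method stops with some $\Gamma_j=\emptyset$.

If every point of $\operatorname{conv}\{Lz_1,\dots,Lz_j\}$ had norm at least $\varepsilon$, the separation theorem would provide an element of $\Gamma_j$. Hence the output has residual less than $\varepsilon$. $\square$

Together these results give the threshold.

**Corollary 3.7.** *For $n\ge2$, the errors of Definition 2.3 satisfy the following.*

(i) *If $0\le s<1/2$, then $\varepsilon_n^{\rm ran}(s)\asymp_s\varepsilon_n^{\rm det}(s)\asymp_sn^{-1/2}(\log n)^{-s}$.*

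(ii) *$\varepsilon_n^{\rm det}(1/2)\asymp(n\log n)^{-1/2}$.*

(iii) *If $s>1/2$, then $\varepsilon_n^{\rm det}(s)\asymp_sn^{-s}$ and $\varepsilon_n^{\rm ran}(s)\lesssim_sn^{-s-1/2}$.*

*Proof.* Residuals on $Z$ are at most $\sqrt2$, so the upper bounds need only be checked for large $n$. Theorems 3.1, 3.2 and 3.4 give everything except the last estimate.

Let $s>1/2$ and $[L]_s\le1$. Then $\log_2\mathcal N(2K_L,t)\le1+(2/t)^{1/s}$, and Dudley's inequality gives
$$\gamma(2K_L\cap\delta\mathbb B)\lesssim_s\delta+\delta^{1-1/(2s)}.$$
For $\delta=Rk^{-s}$, the right side equals $\delta\sqrt k\,(k^{-1/2}+R^{-1/(2s)})$. So (3.9) holds once $R$ and $k$ exceed constants depending only on $s$. With $k=\lfloor n/23\rfloor$, Theorem 3.6 bounds the expected residual by $Rk^{-s-1/2}+\sqrt2e^{-k/32}$. $\square$

## 4. Applications

### 4.1. Split equality equilibrium and fixed point problems

We return to the spaces of [14].

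**Theorem 4.1.** *Let $E_1,E_2$ be infinite-dimensional, 2-uniformly convex and uniformly smooth. There are $c,c'>0$, depending only on these spaces, such that the following hold for $n\ge2$ and consistent couplings with $\|L\|\le1$.*

(i) *In every frame on $E_1,E_2$, with any Banach space $E_3$, a deterministic $n$-query method has residual at most $c'/\sqrt n$.*

(ii) *In some frame with $E_3=c_0$, every deterministic or randomized $n$-query method has worst-case expected residual at least $c/\sqrt n$.*

*Proof.* (i) Let $J$ be the normalized duality map. By Xu's inequality [23], applied in each factor, there is $\mu>0$ such that
$$\|z'\|^2\ge\|z\|^2+2\langle z'-z,Jz\rangle+\mu\|z'-z\|^2\qquad(z,z'\in E).$$
In Algorithm 3.3 we have $\langle z_{j+1}-z_j,Jz_j\rangle\ge0$, so $\sum_j\|z_{j+1}-z_j\|^2\le2/\mu$. Also,
$$\|Lz_j\|=\langle a_j,z_j-z_{j+1}\rangle\le\|z_j-z_{j+1}\|.$$
Take $k=\lfloor n/2\rfloor$.

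(ii) Infinite-dimensional uniformly smooth spaces contain uniformly complemented Euclidean subspaces of every finite dimension [6, 19]. That is, there is $R$ such that, for $l=1,2$ and every $d$, there are operators $\iota_l:\ell_2^d\to E_l$ and $\pi_l:E_l\to\ell_2^d$ with
$$\pi_l\iota_l=I,\qquad\|\iota_l\|\le1,\qquad\|\pi_l\|\le R.$$
Take the instances of Theorem 3.1 with $s=0$, and embed their coupling space isometrically in $c_0$. Replace $C,Q,A,B$ by $\iota_1C$, $\iota_2Q$, $A\pi_1/R$, $B\pi_2/R$. Each new query is simulated by one old query, and residuals are divided by $R$. This proves the bound for randomized methods.

For deterministic methods, which need not be measurable, transfer the instances of Theorem 3.2 in the same way. They fit in the same frame. Indeed, that proof works in any $\mathbb R^d$ with $d\ge2n+3$, and we may let its coupling act on $y_0$ alone. The set $Q$ of Theorem 3.1 contains $((n+2)^{-1/2},0)$ and forces $\hat y_0\gtrsim n^{-1/2}$. $\square$

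These instances are special cases of the problem in [14]. Take the fixed point mappings to be identities, the bifunctions and monotone operators to be zero, and the convex functions to be the indicators of $C$ and $Q$. If a scheme produces $z\notin Z$, replacing $z$ by a nearest point of $Z$ shows that the lower bound applies to $\|Lz\|+\operatorname{dist}(z,Z)$. Thus no scheme that accesses $A$ and $B$ through evaluations can guarantee a better order than $n^{-1/2}$ in the generality of [14].

### 4.2. Couplings of bounded Gaussian width

The separation also appears under a single moment condition.

**Theorem 4.2.** *In Definition 2.3, replace $[L]_s\le1$ by $\mathbb E\|Lg\|\le1$, where $g$ is standard Gaussian in $E$. Then the deterministic error has order $(n\log n)^{-1/2}$, and the randomized error is $O(1/n)$.*

*Proof.* We have $\mathbb E\|Lg\|=\gamma(K_L)$. The condition implies $\|L\|\le\sqrt{\pi/2}$ and, by Sudakov's inequality, $[L]_{1/2}\lesssim1$. Theorem 3.4 gives the deterministic upper bound.

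For the couplings of Theorem 3.2, $\gamma(K_L)$ is at most the expected maximum of $2n+4$ centered Gaussian variables of variance $18$. This is $O(\sqrt{\log n})$, and rescaling gives the lower bound.

Finally, (3.9) holds with $\delta=8b/\sqrt k$. Apply Theorem 3.6 with $k=\lfloor n/23\rfloor$. $\square$

### 4.3. Linear separability

The *margin* of a matrix $\mathsf A$ is $\mu(\mathsf A)=\max_{|x|\le1}\min_i(\mathsf Ax)_i$.

**Theorem 4.3.** *For every $n\ge2$ there are $m,d$ with the following property. Suppose that a randomized method makes $n$ products with an unknown $m\times d$ matrix or its transpose and outputs $\hat x\in\mathbb B$. Then some matrix $\mathsf A$ with rows in $\mathbb B$ satisfies*
$$\mu(\mathsf A)\ge\frac1{5\sqrt n},\qquad\mathbb P\Big(\min_i(\mathsf A\hat x)_i\le\frac{\mu(\mathsf A)}9\Big)\ge\frac12.$$

*Proof.* In the proof of Theorem 3.1, take as rows the $E_1$-components of the vectors $a_\sigma/2$. A product with this matrix or its transpose is simulated by one query to $L$ or $L^*$, so Steps 3 and 4 apply.

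On $\mathcal A$, for large $d$, each doubled row is within $1/(20N)$ of some $u_j$. Testing with the normalized vector $\sum_ju_j$ gives $2\mu(\mathsf A)\ge0.9/\sqrt{N+1}$. On $\mathcal A\cap\mathcal G_N$, the row indexed by $\beta_N$ and (3.6) give $2\min_i(\mathsf A\hat x)_i\le0.1/\sqrt{N+1}$. Since $N+1\le4n$, averaging as in Step 5 finishes the proof. $\square$

**Remark 4.4.** Approximating the margin within a factor of two therefore takes $\Omega(\mu^{-2})$ queries, even with randomization and products on both sides. The corresponding bound of [10] is for deterministic one-sided methods, but it needs only $n+1$ rows. Ours needs very many, and [17] shows that $\log m\gtrsim n$ is unavoidable. We do not settle the question of [10] for matrices of polynomial size.

## 5. Examples

**Example 5.1.** Corollary 3.7 gives the worst-case number of queries needed for expected residual $\varepsilon$ over Euclidean frames. For $s=1/4$, it has order $\varepsilon^{-2}/\sqrt{\log(1/\varepsilon)}$ with or without randomization. For $s=1$, it has order $\varepsilon^{-1}$ for deterministic methods and is $O(\varepsilon^{-2/3})$ for randomized ones.

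**Example 5.2.** We have not used the convergence statement of [14, Theorem 3.1], which needs a correction. Step 2 of its proof establishes an inequality for a sum and then uses it for each summand.

In the notation of [14], take all spaces equal to $\mathbb R$, $A=B=T_i=I$ and $S_i=0$, with zero equilibrium data and $l_n=k_n=1$. The only solution is $(0,0)$. Starting from $(x_1,y_1)=(0,1)$ with $\alpha_{1,0}<1$, Algorithm 3.2 of [14] gives
$$u_1=(1-\alpha_{1,0})\rho>0,\qquad C_2=[u_1/2,\infty).$$
The first cut thus removes the solution permanently. The joint cuts (3.7) retain every solution.

## 6. Conclusion

For the spaces considered in [14], an unrestricted coupling space limits the worst-case residual to order $n^{-1/2}$, even for randomized methods. For Euclidean unknowns of unrestricted finite dimension, entropy decay $k^{-s}$ with $s<1/2$ improves this only by the factor $(\log n)^{-s}$. For $s>1/2$, randomization gains at least a factor of order $\sqrt n$ over every deterministic method. The exact randomized order for $s\ge1/2$, and the least dimensions in which Theorem 3.1 holds, remain open.
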